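# Heterogeneous Federated Bandits Do Not Need a Server: Near-Optimal Regret for Every Symmetric Environment Class

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study federated bandit problems in which $N$ agents face different environments, talk only to their neighbors, and seek the arm with the best average value. Near-optimal fully distributed algorithms have so far been found one model at a time. We give a single reduction for every environment class that is closed under exchanging gains and losses. The structure of the rewards and the form of the feedback are otherwise arbitrary. From any centralized algorithm, the reduction builds a fully distributed one with the same worst-case individual regret, up to logarithmic factors and an additive $O(D\log K)$. Here $D$ is the diameter of the network and $K$ is the number of arms. The centralized algorithm is invoked for logarithmically more agents, or for the same number if the mean vectors form a convex set and $N$ is at least logarithmic. The agents compute only $O(\log K\log T)$ network averages in $T$ time slots. For convex classes we obtain a linear speedup over the best single-agent algorithm, and we give matching lower bounds on every graph. The reduction relies on heterogeneity: it is false if the agents are promised to be identical.

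## 1 INTRODUCTION

In a federated bandit problem, several agents choose from a common set of arms, and the value of an arm is the average of its local values. Sensors at different sites and clinics serving different populations are typical examples. No agent can find the best arm alone. Without a server, information must also travel hop by hop.

Zhang et al. [2025] solved the $K$-armed case with three ingredients: local exploration, network averaging and synchronized decisions. Their algorithm has an $N$-fold speedup, and they showed it to be near-optimal among round-robin algorithms. They regard heterogeneity and decentralization as two obstacles that reinforce each other.

In the $K$-armed model, an agent has an obvious way to explore and an obvious statistic to average. In richer models it has neither. Rewards may be structured, feedback may be indirect, and a local value may take a long adaptive experiment to measure. A server can then redirect every agent in every slot, using everything the others have seen. Imitating it over a network slows learning by a factor of order $D$. This raises a basic question: *for which problems does the lack of a server increase the regret?*

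We show that it essentially never does, provided the class of environments treats gains and losses symmetrically. Local exploration, averaging and synchronized decisions compete with all algorithms in all such classes.

*Table 1: Worst-case individual regret. $R_{\rm cen}(N,T)$ is the minimax regret with a server, and $\rho$ is the spectral gap. The last row assumes $N\ge4$ and that some environment has a gap of constant order.*

| Result | Environments | Individual regret |
|---|---|---|
| Zhang et al. [2025] | $K$-armed, stochastic | $\tilde O(\sqrt{KT/N})$ plus graph terms of order at least $KD+K/\rho$ |
| Qiu et al. [2026] | $K$-armed, adversarial | $\tilde O(\sqrt{(\rho^{-1/2}+K/N)T})$ |
| Qiu et al. [2026] | linear, adversarial | $\tilde O(\sqrt{(\rho^{-1/2}+1/N)dT})$ |
| Theorem 1 | any symmetric class | $\tilde O(R_{\rm cen}(N^+,T)+D)$, with $N\le N^+=\tilde O(N)$ |
| Theorem 3 | any convex symmetric class | $\tilde O(R_{\rm cen}(1,NT)/N+D)$ |
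| Theorem 4 | any symmetric class | $\Omega(R_{\rm cen}(N,T)+\min\{D,T\})$ |

**Related works.** Multi-agent bandit models can be classified by whether the agents are identical. For identical agents, Martínez-Rubio et al. [2019] treat $K$-armed bandits on networks, and Chan et al. [2021] parallelize classes of bounded eluder dimension with a server. For heterogeneous agents, Shi and Shen [2021] use a server, while Zhu et al. [2021] and Zhang et al. [2025] use gossip. Liu et al. [2025] cover random networks and prove a group regret lower bound without the round-robin restriction. Qiu et al. [2026] reduce distributed adversarial bandits to bandits with delayed feedback. These heterogeneous results rest on explicit unbiased reward estimates for particular models.

Our tools come from three other lines of work.

- Donoho and Liu [1991], Juditsky and Nemirovski [2009] and Polyanskiy and Wu [2019] characterize the estimation of a linear functional over a convex model. The last two use duality to obtain additive estimators. These results concern one functional and a fixed observation channel.
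- Exploration by optimization [Lattimore and György, 2021, Foster et al., 2022] uses the minimax theorem to choose a design and an estimator together. Our Lemma 4 is a variant of that argument. Our environments follow the framework of Foster et al. [2021].
- Placing one real input among simulated ones is the device behind direct-sum theorems in communication complexity [Bar-Yossef et al., 2004, Garg et al., 2014].

**Contributions.** In Section 3, we present the algorithm `DPB-bandit` and its estimation subroutine `PES`. They rest on two new reductions. (a) For every class, symmetric or not, a centralized estimator of the global values can be replaced by independent local experiments and $O(\log K)$ network averages. This holds at every accuracy, including accuracies far below the $N^{-1/2}$ fluctuation of a randomly drawn population. (b) For symmetric classes, a centralized algorithm with low regret yields a centralized estimator of all gaps, and running this estimator incurs low regret.

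In Section 4, we combine the reductions into the regret bound of Theorem 1. We then prove a linear speedup for all convex symmetric classes, and lower bounds that hold on every graph.

Section 2 defines the problem, Section 5 gives examples, and the appendix contains complete proofs.

## 2 PROBLEM DESCRIPTION

The arm set is $\mathcal K=\{1,\dots,K\}$ with $K\ge2$. Observations lie in a finite set $\mathcal O$, whose size enters none of our bounds. An *environment* $M$ consists of a mean vector $\mu_M\in[-1,1]^K$ and, for each arm $i$, a distribution $P_M(\cdot\mid i)$ on $\mathcal O$. We assume no relation between $\mu_M$ and $P_M$. In particular, rewards need not be observed. A *class* $\mathcal M$ is any nonempty set of environments.

An *instance* is an arbitrary tuple $\mathbf M=(M_1,\dots,M_N)\in\mathcal M^N$. Its global mean vector is $\mu=\mu_{\mathbf M}=\frac1N\sum_j\mu_{M_j}$. In slot $t$, agent $j$ pulls an arm $A_j(t)$ and receives an independent draw from $P_{M_j}(\cdot\mid A_j(t))$.

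The $N\ge2$ agents are the vertices of a connected undirected graph $\mathcal G$ of diameter $D$. They know $\mathcal M$, $\mathcal G$ and $T$. In a *fully distributed* algorithm, an agent may send messages to its neighbors at the end of each slot. As in Zhang et al. [2025], the content of a message is unrestricted. In a *centralized* algorithm, a server sees all observations immediately and chooses all arms.

**Definition 1.** The class $\mathcal M$ is *symmetric* if there are permutations $\phi_1,\dots,\phi_K$ of $\mathcal O$ with the following property. For each $M\in\mathcal M$, the class contains the *mirror* environment $M^-$, which has mean vector $-\mu_M$ and returns $\phi_i(O)$ on arm $i$, where $O\sim P_M(\cdot\mid i)$.

Usually $\phi_i$ just changes the sign of the observed reward.

**Individual regret:** For $x\in\mathbb R^K$, let $\Delta_x(i)=\max_kx(k)-x(i)$. The regret of agent $j$ is
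$$R_j^T=\sum_{t=1}^T\Delta_\mu(A_j(t)).$$
Let $R_{\rm cen}(N,T)$ be the infimum of $\sup_{\mathbf M}\max_j\mathbb E[R_j^T]$ over centralized algorithms. Let $R_{\mathcal G}(T)$ be the same infimum over fully distributed algorithms on $\mathcal G$. The case $R_{\rm cen}(1,T)$ is the usual single-agent minimax regret.

**Group regret:** This is $\sum_jR_j^T$.

**Communication cost:** This is the total number of messages sent.

Throughout, $C$ denotes an absolute constant that may change from line to line, and
$$\Lambda=\lceil\log_2(256KNT^2)\rceil\ge 9 .$$
The notations $\tilde O$ and $\tilde\Theta$ hide powers of $\Lambda$. We also fix
$$H=2^{21},\qquad n=64H\Lambda,\qquad m=Hn,\qquad\gamma=n+2m=O(\Lambda).$$

## 3 ALGORITHM

The first challenge is to decide what an isolated agent should do and what it should report. Our answer is that it runs a centralized procedure with simulated companions. This is legitimate because the procedure must work for every combination of environments. A minimax argument selects the companions and the reported statistics.

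The second challenge is that the regret of a pull depends on the unknown environments of all other agents. We therefore keep a common approximation of all gaps and use it as a known cost for each pull.

We describe the algorithm for finite $\mathcal M$. Appendix B reduces the general case to this one.

### 3.1 DISTRIBUTED PROBE-BASED BANDIT ALGORITHM (`DPB-bandit`)

Let $\mathcal V=\{\mu_{\mathbf M}:\mathbf M\in\mathcal M^N\}$. For a *reference* vector $v$ and a *scale* $\epsilon>0$, let $i_v$ be the first maximizer of $v$, and define
$$w(i)=\Delta_v(i)+\epsilon,\qquad f_i(x)=\frac{x(i)-x(i_v)}{w(i)},\qquad\|x\|_{v,\epsilon}=\max_i|f_i(x)|.\tag{1}$$
The agents maintain a common reference with $\|\mu-v\|_{v,\epsilon}\le1/4$, and they halve $\epsilon$ in each stage.

> **Algorithm 1** `DPB-bandit` (for agent $j$)
>
> **Input:** a number $R\ge1$. **Initialization:** $\epsilon=16$ and a fixed $v\in\mathcal V$.
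>
> 1. **While** $\epsilon\ge48HR/T$:
>    - Run `PES` with the target $F(M)=f(\mu_M)$ and the costs $w$ from (1), and obtain $\hat F$.
>    - Replace $v$ by the first minimizer of $\|f(v')-\hat F\|_\infty$ over $v'\in\mathcal V$, and halve $\epsilon$.
> 2. Pull $i_v$ in all remaining slots.

The algorithm stops at slot $T$, even in the middle of a stage.

### 3.2 PROBE ESTIMATION SUBROUTINE (`PES`)

This subsection applies to any *target* $F:\mathcal M\to\mathbb R^K$ and any costs $w:\mathcal K\to[0,\infty)$.

A *team* is a set of one or more agents under one controller. Its environment $\mathbf M$ is the tuple of its members' environments. We write $F(\mathbf M)$ and $\mu_{\mathbf M}$ for the averages over the members. A *policy* is a randomized rule that runs a team for a fixed number of slots. The *cost* of agent $j$ is $\mathbb E\sum_tw(A_j(t))$.

**Definition 2.** Let $\mathcal B$ be a set of team environments, and let $\emptyset\ne\mathcal Q\subseteq\mathcal K$. A *$(\lambda,a)$-probe* on $\mathcal B$ for $\mathcal Q$ is a policy with real outputs $(U_i,L_i)_{i\in\mathcal Q}$ such that, for all $\mathbf M\in\mathcal B$,
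$$\mathbb E_{\mathbf M}e^{(F_i(\mathbf M)-U_i)/\lambda}\le1,\qquad\mathbb E_{\mathbf M}e^{(L_i-F_i(\mathbf M))/\lambda}\le1\qquad(i\in\mathcal Q),\tag{2}$$
$$\frac1{|\mathcal Q|}\sum_{i\in\mathcal Q}\mathbb E_{\mathbf M}[U_i-L_i]\le a.\tag{3}$$

A probe thus gives confidence bounds that are valid for every arm in $\mathcal Q$ and narrow on average.

Exponential moments of independent variables multiply. Hence averaging the outputs of $b$ independent $(\lambda,a)$-probes gives a $(\lambda/b,a)$-probe for the average target. The $b$ probes may be repetitions, or they may be run by different agents. By Jensen's inequality, (2) remains true when $\lambda$ is increased.

The procedure $\texttt{Resolve}(r)$ turns probes into estimates. It starts with $\mathcal Q=\mathcal K$ and $\hat F=0$. In each round it runs an $(r/(8\Lambda),r/4)$-probe for $\mathcal Q$. For every $i\in\mathcal Q$ with $U_i-L_i\le r$, it sets $\hat F_i=(U_i+L_i)/2$ and removes $i$ from $\mathcal Q$. It stops when $\mathcal Q$ is empty or after $4\Lambda$ rounds.

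**Definition 3.** A *centralized $(r,\Gamma)$-estimator* is a policy for all $N$ agents, with an output $\hat F$, that has two properties on every instance. First, $\mathbb P(\|\hat F-F(\mathbf M)\|_\infty>r)\le e^{-2\Lambda}$. Second, every agent has cost at most $\Gamma$.

Such an estimator can be *run on a subset* $J$ of the agents. Fill the other positions with simulated copies of a fixed $M_0\in\mathcal M$, and subtract their known contribution from the output. The result estimates $\frac1N\sum_{j\in J}F(M_j)$ with the same guarantees.

> **Algorithm 2** `PES` (for agent $j$)
>
> **Input:** a centralized $(r,\Gamma)$-estimator.
>
> 1. Run the estimator on $\{j\}$, and let $u_j$ be $N$ times the result. Put $\mathcal B_j=\{M\in\mathcal M:\|F(M)-u_j\|_\infty\le Nr\}$. If this set is empty, use $u_j=F(M_0)$ instead.
> 2. Run $\texttt{Resolve}(72r)$ jointly with the other agents. In each round, run a single-agent $(9Nr/\Lambda,18r)$-probe on $\mathcal B_j$ for the current $\mathcal Q$. Then average the outputs over the network.

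Averages are computed by summing up a fixed breadth-first tree and broadcasting the result. This takes $2D$ slots, during which every agent pulls $i_v$. All agents receive the same averages, so they agree on $\mathcal Q$, $\hat F$ and $v$. There is no other communication.

## 4 REGRET ANALYSIS

The first lemma shows that estimation never requires a server.

**Lemma 1.** *Let $\mathcal M$ be any finite class, with any target and costs. Suppose that a centralized $(r,\Gamma)$-estimator exists. Then the probes required by `PES` exist and have a common length. On every instance:*

1. *the output satisfies $\|\hat F-F(\mathbf M)\|_\infty\le72r$ with probability at least $1-2^{-\Lambda}$;*
2. *the expected number of network averages is at most $\log_2K+4$;*
3. *each agent's cost outside the averaging slots is at most $C\Gamma\log N\log K$.*

*Proof Sketch of Lemma 1.* Running the estimator on every node of a binary tree of subsets upgrades its error bound to an exponential moment bound. Under a product prior, both the likelihood and the exponential of the target factor over the agents. This remains true however the server couples their actions. It follows that a sum of local statistics is as good as the server's output, and duality removes the prior. See Appendix C.1.

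The second lemma supplies the estimator. From now on, $N^+$ denotes either of the following numbers.

- **(A)** $N^+=\gamma N$. This choice is always allowed.
- **(B)** $N^+=N$. This choice is allowed if $\{\mu_M:M\in\mathcal M\}$ is convex and $N\ge\gamma$.

Choice (B) places no condition on the observation laws.

**Lemma 2.** *Let $\mathcal M$ be symmetric, and put $R=R_{\rm cen}(N^+,T)+1$. Let $v\in\mathcal V$, and let $\epsilon\in\{16,8,4,\dots\}$ satisfy $\epsilon\ge48HR/T$. Then there is a centralized $(2^{-13},C\Lambda^4R)$-estimator for the target $F(M)=f(\mu_M)$ and the costs $w$ in (1).*

*Proof Sketch of Lemma 2.* Give the centralized algorithm a population with three parts: agents that realize $v$, random teams, and mirrors of random teams. The last two parts nearly cancel, so the algorithm pulls arms that are cheap under $v$. Perturbing one or the other of them moves the global mean in opposite directions. No arm is good in all three situations, so a low-regret algorithm must detect the perturbation. Duality turns this into a probe. See Appendix C.2.

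### 4.1 UPPER BOUNDS

**Theorem 1** (Regret upper bound)**.** *Let $\mathcal M$ be any symmetric class. Run `DPB-bandit` with $R=R_{\rm cen}(N^+,T)+1$ and the estimators of Lemma 2. On every connected graph and every instance, every agent satisfies*
$$\mathbb E[R_j^T]\le C\Lambda^7\big(R_{\rm cen}(N^+,T)+1\big)+CD\log K.$$
*The expected group regret is at most $N$ times this bound.*

In particular, any centralized regret bound that does not increase with the number of agents also holds without a server, up to these losses.

*Proof Sketch of Theorem 1.* While the reference is accurate, pulling arm $i$ has regret at most $\frac32w(i)$. Lemmas 1 and 2 therefore bound the regret of each stage. The regret of the averaging slots decreases geometrically over the stages. See Appendix C.3.

**Theorem 2** (Communication cost)**.** *In the setting of Theorem 1, the expected number of network averages is $O(\log K\log T)$. The expected communication cost is $O(N\log K\log T)$, and each message holds at most $2K$ real numbers.*

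Let ${\rm co}(\mathcal M)$ be the class of finite mixtures of members of $\mathcal M$, where means and observation laws are mixed with the same weights. Write $R^{\rm co}_{\rm cen}$ for its minimax regret. We call $\mathcal M$ *convex* if ${\rm co}(\mathcal M)=\mathcal M$.

**Theorem 3** (Linear speedup)**.** *For every symmetric class and every connected graph,*
$$R_{\mathcal G}(T)\le C\Lambda^3\left(\frac{R^{\rm co}_{\rm cen}(1,NT)}N+1\right)+CD\log K.$$
*This bound is attained with the communication cost of Theorem 2.*

### 4.2 LOWER BOUNDS

Let $\omega=\sup_{M\in\mathcal M}\max_i\Delta_{\mu_M}(i)$.

**Theorem 4** (General regret lower bound)**.** *For every symmetric class and every connected graph with $N\ge4$,*
$$R_{\mathcal G}(T)\ge R_{\rm cen}(N,T)\ge\frac{R_{\rm cen}(1,NT)}N,\qquad R_{\mathcal G}(T)\ge\frac\omega{16}\min\{D,T\}.$$

Regret never exceeds $2T$, so Theorems 1, 3 and 4 give the following.

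**Corollary 1.** *Let $\mathcal M$ be symmetric with $\omega=\Omega(1)$, and let $\mathcal G$ be any connected graph with $N\ge4$.*

*(i) If the mean vectors form a convex set and $N\ge\gamma$, then*
$$R_{\mathcal G}(T)=\tilde\Theta\big(R_{\rm cen}(N,T)+\min\{D,T\}\big).$$

*(ii) If $\mathcal M$ is convex, then*
$$R_{\mathcal G}(T)=\tilde\Theta\big(R_{\rm cen}(1,NT)/N+\min\{D,T\}\big).$$

The next example is based on pointer chasing [Nisan and Wigderson, 1993]. It shows that Theorem 1 depends on heterogeneity.

**Proposition 1.** *For each $N\ge4$ there is a symmetric class with $K=O(N^5)$ that has the following property at horizon $T=N^2$. If all agents are promised to have the same environment, a server with at least $N$ agents achieves individual regret at most $N+1$. Under the same promise, every fully distributed algorithm on the $N$-cycle has worst-case individual regret at least $\frac34N(\sqrt N-1)$.*

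**Remark 1.** Heterogeneity may make a problem much harder for a server. Theorem 1 says that, once this price is paid, removing the server costs little more. In the minimax sense, the two obstacles do not reinforce each other.

**Remark 2.** The results are information-theoretic. The probes come from a minimax argument, and we do not claim that they can be computed efficiently. We have not optimized the constants or the powers of $\Lambda$, and specialized algorithms have better logarithmic factors. The symmetry assumption excludes classes such as concave or unimodal rewards. Lemma 1 applies to those classes, but we do not claim Theorem 1 for them.

## 5 EXAMPLES

We take observed rewards in $\{-1,1\}$. Bounded rewards can be brought to this form by randomized rounding.

**Convex classes.** Each class below is convex and symmetric. Theorem 3 turns its known single-agent bound into a bound for heterogeneous agents on any graph.

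| Class | Single agent, $T$ slots | Fully distributed, per agent |
|---|---|---|
| Linear rewards in $\mathbb R^d$, with agent-specific parameters | $\tilde O(\sqrt{dT})$ [Lattimore and Szepesvári, 2020] | $\tilde O(\sqrt{dT/N}+D)$ |
| Feedback graph with self-loops and independence number $\alpha$ | $\tilde O(\sqrt{\alpha T})$ [Alon et al., 2015] | $\tilde O(\sqrt{\alpha T/N}+D)$ |
| Contextual bandits with $A$ actions and $K$ policies as arms, with agent-specific laws of contexts and rewards | $O(\sqrt{AT\log K})$ [Auer et al., 2002] | $\tilde O(\sqrt{AT/N}+D)$ |

**Nonconvex classes.** Suppose an agent values an arm at $\psi(\theta)$, where $\theta$ is its local reward mean. Let $\psi:[-1,1]\to[-1,1]$ be odd, continuous and nonlinear, such as a saturating response. Two mixtures can then have the same observation law and different values. The convex hull therefore has linear regret, and Theorem 3 gives nothing. The mean vectors form a cube, however, so Corollary 1(i) applies.

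Theorem 1 also covers episodic control, fully or partially observed, in which each agent has its own dynamics and rewards. It suffices that the reward class is closed under negation. Arms are policies and observations are trajectories, so $\Lambda$ includes the logarithm of the number of policies.

## 6 CONCLUSION

For every symmetric environment class, heterogeneous agents that occasionally average local statistics can nearly match the minimax regret of a server. The network contributes only an additive term of the order of its diameter, up to a factor $\log K$. It remains open whether symmetry can be removed, and for which classes the probes can be computed efficiently.

## A APPENDIX / SYMBOL EXPLANATION

The *transcript* $Z$ of a team lists its arms and observations. Under a policy $\pi$, its law has the form
$$P^\pi_{\mathbf M}(z)=\pi(z)\,p_{\mathbf M}(z).$$
Here $p_{\mathbf M}(z)$ is the product of the observation probabilities along $z$, and $\pi(z)$ does not depend on $\mathbf M$. The same factorization holds jointly with the controller's internal randomness.

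For a prior $\nu$, the symbols $p_\nu$, $P_\nu^\pi$, $\mu_\nu$ and $F(\nu)$ denote $\nu$-averages. **All priors in Appendices B and C.1–C.4 have full support** on the finite set under consideration. Thus all the $p_\nu$ have the same support, and all divergences are finite.

For a signed arm $e=(i,\pm)$, we write $F_e=\pm F_i$.

## B APPENDIX / PRELIMINARIES OF THE PROBLEM

**Reduction to finite classes.** Environments form a bounded subset of a finite-dimensional space. Choose a finite subclass that approximates every $M\in\mathcal M$ within $1/(NT^2)$, both in each mean and in the total variation distance of each observation law.

The runs of an algorithm on an instance and on its approximation can be coupled to agree with probability at least $1-1/T$. Their expected regrets then differ by at most $4$. Their expected numbers of network averages differ by at most $1$.

We may therefore assume that the real agents' environments, and all priors, lie in this finite subclass. Mirror and reference environments, which are only presented to the given centralized algorithm, may come from the original class.

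**Lemma 3.** *Suppose that, in each round of $\texttt{Resolve}(r)$, the probe satisfies (2) and (3) for the true environment, conditionally on the past. Then $\|\hat F-F\|_\infty\le r$ with probability at least $1-3K2^{-4\Lambda}$. The expected number of rounds is at most $\log_2K+3$.*

*Proof.* Put $\lambda=r/(8\Lambda)$. By (2), each of $F_i-U_i$ and $L_i-F_i$ exceeds $x\ge0$ with probability at most $e^{-x/\lambda}$. Their positive parts therefore have mean at most $\lambda$. We have
$$(U_i-L_i)^+\le(U_i-L_i)+(F_i-U_i)^++(L_i-F_i)^+ .$$
So the average of $\mathbb E(U_i-L_i)^+$ over $\mathcal Q$ is at most $r/4+2\lambda\le r/2$.

By Markov's inequality, each round at least halves $|\mathcal Q|$ in expectation. Hence $\mathcal Q$ is nonempty after $s$ rounds with probability at most $K2^{-s}$. Summing $\min\{1,K2^{-s}\}$ over $s\ge0$ bounds the expected number of rounds.

A recorded estimate has error at most $r$ whenever $L_i-r/2\le F_i\le U_i+r/2$. This fails for some arm in some round with probability at most $2K\cdot4\Lambda e^{-4\Lambda}\le2K2^{-4\Lambda}$. Adding the probability $K2^{-4\Lambda}$ that an arm is left unresolved finishes the proof. ∎

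Fix a finite nonempty set $\mathcal B$ of team environments and numbers $\lambda,a>0$. For priors $\nu,\tilde\nu$ on $\mathcal B$ and a signed arm $e$, define
$$g_{e,\nu,\tilde\nu}(z)=\lambda\ln\frac{\sum_{\mathbf M}\tilde\nu(\mathbf M)\,e^{F_e(\mathbf M)/\lambda}\,p_{\mathbf M}(z)}{p_\nu(z)},\tag{4}$$
with the value $0$ if $p_\nu(z)=0$.

**Lemma 4** (Duality)**.** *Suppose that for each prior $\nu$ there is a policy $\pi_\nu$, of a common length, such that*
$$\mathbb E_\nu^{\pi_\nu}[g_{e,\nu,\tilde\nu}(Z)]\le F_e(\nu)+a\qquad\text{for all }e,\tilde\nu.\tag{5}$$
*Then for each $\mathcal Q$ there is a $(\lambda,3a)$-probe on $\mathcal B$ whose policy is a finite mixture of the $\pi_\nu$. Condition (5) holds if*
$$\|F(\nu')-F(\nu)\|_\infty\le a+\lambda\,{\rm KL}(P_\nu^{\pi_\nu}\|P_{\nu'}^{\pi_\nu})\qquad\text{for all }\nu'.\tag{6}$$

*Proof.* Let $E=\mathcal Q\times\{\pm\}$. Note that $\sum_{e\in E}F_e=0$. A *scheme* draws at random one of finitely many pairs, each consisting of a policy $\pi_\nu$ and real functions $(g_e)_{e\in E}$ of the transcript. Its payoff at $(\mathbf M,(\mathbf M_e)_e)\in\mathcal B\times\mathcal B^E$ is
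$$\Phi=\frac1{|E|}\sum_{e\in E}\Big(\mathbb E_{\mathbf M}[g_e]+\lambda\,\mathbb E_{\mathbf M_e}\big[e^{(F_e(\mathbf M_e)-g_e)/\lambda}-1\big]\Big).$$
The payoff vectors of all schemes form a convex set in a finite-dimensional space.

We claim that some scheme has all its payoffs below $3a/2$. Suppose not. The separating hyperplane theorem then gives a distribution $q$ on $\mathcal B\times\mathcal B^E$ under which every scheme has mean payoff at least $3a/2$. Under the uniform distribution $q_0$, every scheme has nonnegative mean payoff, because $g+\lambda(e^{(F-g)/\lambda}-1)\ge F$. So every scheme has mean payoff at least $9a/8$ under $\frac34q+\frac14q_0$.

Let $\nu$ and $(\tilde\nu_e)_e$ be the marginals of this last distribution. They have full support. Consider the scheme with policy $\pi_\nu$ and $g_e=g_{e,\nu,\tilde\nu_e}$. By (4),
$$\mathbb E_{\tilde\nu_e}\big[e^{(F_e(\mathbf M)-g_e)/\lambda}\big]=\sum_z\pi_\nu(z)p_\nu(z)=1.$$
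By (5), this scheme has mean payoff at most $a$. This contradiction proves the claim.

Take a scheme as in the claim. Put
$$S_e=\max_{\mathbf M\in\mathcal B}\mathbb E_{\mathbf M}e^{(F_e(\mathbf M)-g_e)/\lambda},\qquad g'_e=g_e+\lambda\ln S_e .$$
The outputs $U_i=g'_{(i,+)}$ and $L_i=-g'_{(i,-)}$ satisfy (2). Since $\ln S_e\le S_e-1$, the claim gives $|E|^{-1}\sum_e\mathbb E_{\mathbf M}[g'_e]\le3a/2$ for every $\mathbf M$. This is (3) with $3a$ in place of $a$.

Finally, assume (6). Let $S=\sum_{\mathbf M}\tilde\nu(\mathbf M)e^{F_e(\mathbf M)/\lambda}$ and $\nu'=\tilde\nu e^{F_e/\lambda}/S$. The left side of (5) equals $\lambda\ln S-\lambda\,{\rm KL}(P^{\pi_\nu}_\nu\|P^{\pi_\nu}_{\nu'})$. Jensen's inequality gives $1/S=\mathbb E_{\nu'}e^{-F_e/\lambda}\ge e^{-F_e(\nu')/\lambda}$. Thus $\lambda\ln S\le F_e(\nu')$, and (5) follows. ∎

In the next two lemmas, $w$ and $\|\cdot\|=\|\cdot\|_{v,\epsilon}$ are as in (1).

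**Lemma 5.** *If $\|y-v\|\le\theta\le1/2$, then*
$$(1-\theta)w(i)\le\Delta_y(i)+\epsilon\le(1+2\theta)w(i)\qquad\text{for all }i.$$
*Moreover, $\|x\|_{y,\epsilon/2}\le8\|x\|$ for all $x$.*

*Proof.* Adding constants to the vectors changes nothing, so assume $v(i_v)=y(i_v)=0$. Then $|y(i)+\Delta_v(i)|\le\theta w(i)$. Hence $0\le\max_iy(i)\le\theta\epsilon$, and the first assertion follows.

For the second, let $w'=\Delta_y+\epsilon/2$. The first assertion gives $w(i)\le4w'(i)$ and $w(i_y)\le2\epsilon\le4w'(i)$. Therefore
$$|x(i)-x(i_y)|\le\|x\|\,(w(i)+w(i_y))\le8\|x\|\,w'(i).\qquad∎$$

**Lemma 6** (Three-point test)**.** *Let $x\in\mathbb R^K$. Suppose that a random arm $I$ and a random vector $\xi$ satisfy*
$$\mathbb P_\sigma(\|\xi\|>1/2)\le1/32,\qquad\mathbb E_\sigma\,\Delta_{v+\sigma x+\xi}(I)\le\epsilon/8$$
*under each of three measures $\mathbb P_\sigma$, $\sigma\in\{-1,0,1\}$. Suppose also that the laws of $I$ under $\mathbb P_{\pm1}$ are within total variation $1/10$ of its law under $\mathbb P_0$. Then $\|x\|\le7$.*

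*Proof.* Let $G_\sigma$ be the set of arms $k$ such that $\Delta_{v+\sigma x+\zeta}(k)\le\epsilon$ for some $\zeta$ with $\|\zeta\|\le1/2$. Markov's inequality gives $\mathbb P_\sigma(I\notin G_\sigma)\le5/32$. Since $15/32+2/10<1$, some arm $k$ lies in all three sets.

As $k\in G_0$, Lemma 5 gives $w(k)\le4\epsilon$. As $k\in G_1\cap G_{-1}$, every arm $i$ satisfies
$$|x(i)-x(k)|\le\epsilon+\Delta_v(i)+\tfrac12\big(w(i)+w(k)\big)\le\tfrac72w(i).$$
Apply this to $i$ and to $i_v$, and use $w(i_v)\le w(i)$. ∎

## C APPENDIX / DEFERRED PROOFS

### C.1 PROOF OF LEMMA 1

Fix $u$ such that $\mathcal B=\{M:\|F(M)-u\|_\infty\le Nr\}$ is nonempty. Put
$$h=\lceil\log_2N\rceil,\qquad\kappa=9r/\Lambda\le r,\qquad\lambda=N\kappa .$$

**Step 1: Obtain an exponential moment bound with a server.**

Take a binary tree of depth $h$ whose leaves are the $N$ agents and whose internal nodes have two children. Identify each node with the set $J$ of leaves below it, and write $F_J(\mathbf M)=\frac1N\sum_{j\in J}F(M_j)$.

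Run the estimator independently on every internal node, and call the result $Y_J$. Nodes of equal depth are disjoint and run in parallel. An agent not covered at some depth runs the estimator alone and discards the result. This team policy has a fixed length. It costs each agent at most $h\Gamma$ on every instance in $\mathcal M^N$.

Say that an instance $\mathbf M'$ *violates* the internal node $J$ if $\|Y_J-F_J(\mathbf M')\|_\infty>r$. Let $\hat{\mathbf M}\in\mathcal B^N$ violate as few nodes as possible.

Suppose that the true instance $\mathbf M$ lies in $\mathcal B^N$, and let $X$ be the number of nodes it violates. At most $2X$ nodes are violated by $\mathbf M$ or by $\hat{\mathbf M}$. Start from the root, and repeatedly replace any such node by its two children. This ends in a partition of the agents into at most $2X+1$ nodes.

Each part $J$ is a leaf or is violated by neither instance. In both cases $\|F_J(\hat{\mathbf M})-F_J(\mathbf M)\|_\infty\le2r$. For a leaf, this follows from the definition of $\mathcal B$. Hence the error $\eta=\|F(\hat{\mathbf M})-F(\mathbf M)\|_\infty$ is at most $2r+4rX$.

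The variable $X$ is a sum of $N-1$ independent indicators, each of mean at most $e^{-2\Lambda}$. Since $4r/\kappa\le\Lambda$,
$$\mathbb E_{\mathbf M}e^{\eta/\kappa}\le e^{2r/\kappa}\exp\big(Ne^{-2\Lambda}e^\Lambda\big)\le e^{2r/\kappa+1}\le e^{3r/\kappa}.$$
Jensen's inequality then gives $\mathbb E_{\mathbf M}\eta\le3r$. For each signed arm $e$, the statistic $G_e=F_e(\hat{\mathbf M})+3r$ therefore satisfies
$$\mathbb E_{\mathbf M}e^{(F_e(\mathbf M)-G_e)/\kappa}\le1,\qquad\mathbb E_{\mathbf M}G_e\le F_e(\mathbf M)+6r\qquad(\mathbf M\in\mathcal B^N).\tag{7}$$

**Step 2: Remove the server.**

For a prior $\nu$ on $\mathcal B$, define a single-agent policy $\pi_\nu$ as follows. The agent takes a uniformly random position among the $N$. It fills the other positions with simulated environments drawn independently from $\nu$, and it runs the policy of Step 1. Its cost is at most $h\Gamma$ in every environment of $\mathcal M$.

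Fix $e$ and $\tilde\nu$, and let $g=g_{e,\nu,\tilde\nu}$ be the single-agent statistic (4). Let $Z_j$ be the transcript of position $j$ in Step 1. The likelihood of the whole run is $\prod_jp_{M_j}(Z_j)$ times a factor that does not depend on the instance. Also, $e^{F_e(\mathbf M)/\kappa}=\prod_je^{F_e(M_j)/\lambda}$.

Average the first inequality in (7) over $\mathbf M\sim\tilde\nu^{\otimes N}$, and change the measure to $\nu^{\otimes N}$. This gives
$$1\ge\mathbb E_{\nu^{\otimes N}}\left[e^{-G_e/\kappa}\prod_{j=1}^N\frac{\sum_M\tilde\nu(M)e^{F_e(M)/\lambda}p_M(Z_j)}{p_\nu(Z_j)}\right]=\mathbb E_{\nu^{\otimes N}}\exp\left(\frac{\frac1N\sum_jg(Z_j)-G_e}\kappa\right).$$
By Jensen's inequality and the second inequality in (7),
$$\mathbb E_\nu^{\pi_\nu}[g(Z)]=\frac1N\sum_j\mathbb E_{\nu^{\otimes N}}[g(Z_j)]\le\mathbb E_{\nu^{\otimes N}}[G_e]\le F_e(\nu)+6r.$$
This is (5) with $a=6r$. Lemma 4 yields a single-agent $(9Nr/\Lambda,18r)$-probe on $\mathcal B$ for every $\mathcal Q$. Its cost is at most $h\Gamma$, and its length does not depend on $u$ or $\mathcal Q$.

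**Step 3: Analyze `PES`.**

With probability at least $1-Ne^{-2\Lambda}$, line 1 gives $M_j\in\mathcal B_j$ for all $j$. On this event, the network average of the local probes is a $(9r/\Lambda,18r)$-probe for the true instance. This is what $\texttt{Resolve}(72r)$ requires.

By Lemma 3, the failure probability is at most $Ne^{-2\Lambda}+3K2^{-4\Lambda}\le2^{-\Lambda}$. The expected number of rounds is at most
$$\log_2K+3+4\Lambda Ne^{-2\Lambda}\le\log_2K+4 .$$
Whether a round takes place is decided before it starts. So each agent's cost is at most $\Gamma+(\log_2K+4)h\Gamma$. ∎

### C.2 PROOF OF LEMMA 2

Let $\mathcal A$ be a centralized algorithm for $N^+$ agents and horizon $T$ whose expected individual regrets are at most $R$ on all instances. Put $N_0=N$ in case (A) and $N_0=\lfloor N/\gamma\rfloor$ in case (B). In both cases, $\gamma N_0\le N^+\le2\gamma N_0$.

Divide the $N^+$ positions into $2m$ teams of size $N_0$ and $N^+-2mN_0\ge nN_0$ *reference agents*. Give the reference agents fixed environments whose mean vectors sum to $nN_0v$. In case (A), use $n$ copies of an instance with mean $v$. In case (B), give each the mean $\theta v$ for the appropriate $\theta\in(0,1]$, which convexity and symmetry allow.

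**Step 1: Construct policies for one team.**

Fix $u\in\mathbb R^K$ such that
$$\mathcal B=\{\mathbf M\in\mathcal M^{N_0}:\|\mu_{\mathbf M}-u\|_{v,\epsilon}\le1\}$$
is nonempty. For priors $\alpha,\beta$ on $\mathcal B$, define an experiment $\mathbb P_{\alpha,\beta}$. Draw $\mathbf M_1,\dots,\mathbf M_m$ from $\alpha$ and $\mathbf M'_1,\dots,\mathbf M'_m$ from $\beta$, all independently. The first $m$ teams receive the $\mathbf M_c$, and the other $m$ receive the mirrors of the $\mathbf M_c'$. Run $\mathcal A$ for $\tau=\lceil48HR/\epsilon\rceil\le T$ slots.

The global mean in this experiment is $(nN_0/N^+)\,y$, where
$$y=v+\frac1n\sum_{c=1}^m\big(\mu_{\mathbf M_c}-\mu_{\mathbf M_c'}\big)=v+H(\mu_\alpha-\mu_\beta)+\xi .$$
The second equality defines $\xi$. Since $N^+/(nN_0)\le6H$, every agent satisfies
$$\mathbb E\sum_{t\le\tau}\Delta_y(A_j(t))\le6HR,\tag{8}$$
conditionally on all the environments.

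For each $i$, the variable $nf_i(\xi)$ is a sum of $2m$ independent centered terms, each confined to an interval of length $2$. Any one term contributes at most $2/n\le1/4$ to $|f_i(\xi)|$. By Hoeffding's inequality, the others contribute more than $1/4$ with probability at most $2e^{-n^2/(64m)}=2e^{-\Lambda}$. Hence
$$\mathbb P_{\alpha,\beta}\big(\|\xi\|_{v,\epsilon}>1/2\big)\le2Ke^{-\Lambda}\le\frac1{128T^2}.\tag{9}$$
The same bound holds conditionally on any one team's environment.

Now define $\pi_\nu$. The real team takes a uniformly random position among the $2m$ teams of $\mathbb P_{\nu,\nu}$, and all other agents are simulated. In a mirror position, the team applies the maps $\phi_i$ to its observations before passing them to $\mathcal A$.

When $\|\xi\|_{v,\epsilon}\le1/2$, Lemma 5 gives $w\le2(\Delta_y+\epsilon)$. We always have $w\le18$. By (8) and (9), for every real environment in $\mathcal B$, each member of the team has cost at most
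$$12HR+2\epsilon\tau+\frac{18\tau}{128T^2}\le CR.$$

**Step 2: Show that these policies are informative.**

Write $\pi=\pi_\nu$. Let $Z_c$ be the transcript of team $c\in\{1,\dots,2m\}$, with the maps $\phi_i$ undone for mirror teams. Under $\mathbb P_{\alpha,\beta}$, the probability of the full transcript is
$$\prod_{c\le m}p_\alpha(Z_c)\prod_{c>m}p_\beta(Z_c)$$
times a factor that does not depend on $\alpha$ or $\beta$. The divergences between the laws of the full transcript therefore satisfy
$${\rm KL}(\mathbb P_{\nu,\nu}\|\mathbb P_{\alpha,\nu})+{\rm KL}(\mathbb P_{\nu,\nu}\|\mathbb P_{\nu,\alpha})=\sum_{c=1}^{2m}\mathbb E_{\nu,\nu}\ln\frac{p_\nu(Z_c)}{p_\alpha(Z_c)}=2m\,{\rm KL}(P_\nu^\pi\|P_\alpha^\pi).\tag{10}$$

Given a prior $\nu'$, put
$$d={\rm KL}(P^\pi_\nu\|P^\pi_{\nu'}),\qquad s=\frac1{1+100md},\qquad\alpha=(1-s)\nu+s\nu' .$$
By convexity of the divergence, (10) is at most $2msd\le1/50$. By Pinsker's inequality, the transcript laws under $\mathbb P_{\alpha,\nu}$ and $\mathbb P_{\nu,\alpha}$ are each within total variation $1/10$ of the law under $\mathbb P_{\nu,\nu}$.

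Let $I$ be the arm pulled by the first agent in a uniformly random slot. By (8), $\mathbb E\Delta_y(I)\le\epsilon/8$ in all three experiments. Together with (9), this lets us apply Lemma 6 with $x=Hs(\mu_{\nu'}-\mu_\nu)$. We obtain
$$\|\mu_{\nu'}-\mu_\nu\|_{v,\epsilon}\le\frac7{Hs}=\frac7H+700\,n\,d.\tag{11}$$
This is (6). Lemma 4 gives $(700n,21/H)$-probes on $\mathcal B$, of length $\tau$ and of cost at most $CR$ on $\mathcal B$.

**Step 3: Build the estimator.**

Put $r_0=2^{-14}$, so that $21/H\le r_0/4$. The average of $b=\lceil5600n\Lambda/r_0\rceil=O(\Lambda^2)$ repetitions is the probe required by $\texttt{Resolve}(r_0)$. Pad that procedure to its maximum length $4\Lambda b\tau$ by pulling $i_v$. Its cost on $\mathcal B$ is then $O(\Lambda^3R)$.

Steps 1 and 2 apply at every scale $\epsilon'\in\{16,8,\dots,\epsilon\}$, with the same $v$. The team goes through these scales in order. It starts with $u=0$, which is valid because $\|\mu_{\mathbf M}\|_{v,16}\le1$.

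At scale $\epsilon'$, the team runs $\texttt{Resolve}(r_0)$ on the current $\mathcal B$. If $\mathcal B$ is empty, it pulls $i_v$ for the same number of slots and takes $\hat F=0$. It then sets $u(i_v)=0$ and $u(i)=(\Delta_v(i)+\epsilon')\hat F_i$ for $i\ne i_v$. If the call succeeds, then
$$\|\mu_{\mathbf M}-u\|_{v,\epsilon'/2}\le2\|\mu_{\mathbf M}-u\|_{v,\epsilon'}\le2r_0\le1,$$
so the true environment lies in the next set $\mathcal B$. The last call estimates the team's target within $r_0$.

In case (A), the team is the whole network. In case (B), split the agents into $\lceil N/N_0\rceil$ teams, and complete the last one with simulated copies of $M_0$. Add the teams' estimates with weights $N_0/N$, and subtract the known contribution of the copies. In both cases the error is at most $2r_0=2^{-13}$ if all calls succeed.

There are at most $N$ teams and at most $\log_2T$ scales. By Lemma 3, some call fails with probability at most $3KNT2^{-4\Lambda}\le2^{-3\Lambda}\le e^{-2\Lambda}$.

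The costs at scale $\epsilon'$ dominate those at scale $\epsilon$. So the calls that start with the true environment in $\mathcal B$ cost $O(\Lambda^4R)$ in total. The whole procedure lasts $O(\Lambda^3R/\epsilon)=O(\Lambda^3T)$ slots. Hence the calls after a failure add at most $18e^{-2\Lambda}\cdot O(\Lambda^3T)=O(\Lambda^3)$. ∎

### C.3 PROOF OF THEOREMS 1 AND 2

Gaps are nonnegative, so for an upper bound we may let all stages finish, even after slot $T$. There are at most $\log_2T$ stages. Since $72\cdot2^{-13}<1/64$, Lemmas 1 and 2 show that each call of `PES` has error at most $1/64$, except with probability $2^{-\Lambda}$.

**Step 1: Maintain the reference.**

We claim that $\|\mu-v\|_{v,\epsilon}\le1/4$ as long as no call has failed. Initially this holds because $\epsilon=16$ and all means lie in $[-1,1]$.

Suppose it holds before a successful call, and let $v'$ be the new reference. Since $\mu\in\mathcal V$, we have $\|\mu-v'\|_{v,\epsilon}\le1/32$. Thus $\|v'-v\|_{v,\epsilon}\le1/2$. Lemma 5 now gives $\|\mu-v'\|_{v',\epsilon/2}\le8/32$, which proves the claim.

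**Step 2: Sum the regret.**

By Step 1 and Lemma 5, as long as no call has failed,
$$\Delta_\mu(i)\le\tfrac32w(i)\quad\text{for all }i,\qquad\Delta_\mu(i_v)\le\epsilon/2 .$$
By Lemmas 1 and 2, a stage that starts in this condition has expected regret at most
$$C\Lambda^4R\log N\log K+(\log_2K+4)D\epsilon .$$
The scales sum to at most $32$. The final phase, if it starts in this condition, has regret at most $T\epsilon/2\le24HR$. Some call fails with probability at most $T2^{-\Lambda}\le1/T$, which adds at most $2$ to the expected regret. Altogether,
$$\mathbb E[R_j^T]\le C\Lambda^4R\log N\log K\log T+CD\log K+24HR+2 .$$
This proves Theorem 1.

Each stage uses at most $\log_2K+4$ network averages in expectation. Each average takes $2(N-1)$ messages of at most $2K$ numbers. This proves Theorem 2. ∎

### C.4 PROOF OF THEOREM 3

Put $R=R^{\rm co}_{\rm cen}(1,NT)/N+1$. Take a single-agent algorithm with regret at most $NR$ over $NT$ slots on all of ${\rm co}(\mathcal M)$. We run Algorithm 1 with this $R$ and with simpler probes.

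Fix a stage $(v,\epsilon)$, and let $\bar M_v\in{\rm co}(\mathcal M)$ have mean $v$. For priors $\alpha,\beta$ on $\mathcal M$, mix three environments: $\bar M_v$, the $\alpha$-mixture, and the mirror of the $\beta$-mixture. Use weights proportional to $1$, $H$ and $H$. The result has mean $y/(2H+1)$, where $y=v+H(\mu_\alpha-\mu_\beta)$.

Let $\mathbb P_{\alpha,\beta}$ describe a run of the algorithm on this environment for $\tau=\lceil48HNR/\epsilon\rceil\le NT$ slots. The arm $I$ pulled in a uniformly random slot satisfies $\mathbb E\Delta_y(I)\le\epsilon/8$. Let $\pi=\pi_\nu$ make a single pull, distributed as $I$ under $\mathbb P_{\nu,\nu}$. Its cost is at most $2\epsilon$.

The chain rule and joint convexity of the divergence give
$${\rm KL}(\mathbb P_{\nu,\nu}\|\mathbb P_{\alpha,\nu})+{\rm KL}(\mathbb P_{\nu,\nu}\|\mathbb P_{\nu,\alpha})\le\frac{2H}{2H+1}\,\tau\,{\rm KL}(P^\pi_\nu\|P^\pi_\alpha).$$
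Repeat the derivation of (11) with $\xi=0$ and $s=1/(1+50\tau d)$. This gives
$$\|\mu_{\nu'}-\mu_\nu\|_{v,\epsilon}\le\frac7H+\frac{350\,\tau d}H\le\frac7H+\tau d .$$
By Lemma 4, there are one-slot $(\tau,21/H)$-probes on all of $\mathcal M$, of cost at most $2\epsilon$.

Replace `PES` by $\texttt{Resolve}(1/64)$. In each round, every agent repeats its probe $\lceil512\Lambda\tau/N\rceil$ times. The average over repetitions and agents is a $(1/(512\Lambda),1/256)$-probe, as required. Each round costs each agent $O(\Lambda R)$.

Lemma 3 and the argument of Appendix C.3 now give regret $O(\Lambda^3R+D\log K)$, with the same bound on communication. ∎

### C.5 PROOF OF THEOREM 4

A server can simulate any distributed algorithm. A single agent with $NT$ pulls can simulate a server with $N$ identical agents, and its regret is the sum of theirs. This proves the first chain of inequalities.

For the last inequality, take two agents at distance $D$. Every agent is at distance at least $D/2$ from one of them. So one of the two, say $j$, has at least $N/2$ agents at distance at least $\lceil D/2\rceil$. Call these agents *far*.

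Fix $M\in\mathcal M$, and assign $M$ and $M^-$ alternately to the agents that are not far. In one instance, give $M$ to all far agents. In a second instance, give them $M^-$. The two global means are $c_1\mu_M$ and $-c_2\mu_M$, where $c_1,c_2\ge(N/2-1)/N\ge1/4$. Thus the two gaps of any arm sum to at least $\frac14\max_i\Delta_{\mu_M}(i)$.

The first $\lceil D/2\rceil$ pulls of agent $j$ have the same law in both instances. In one of them, its regret is therefore at least
$$\tfrac18\max_i\Delta_{\mu_M}(i)\,\min\{D/2,T\}.$$
Take the supremum over $M$. ∎

### C.6 PROOF OF PROPOSITION 1

Let $W=4N^3$. An environment is specified by a sign $\sigma\in\{\pm1\}$ and a table $s:[N]\times\mathbb Z_W\times[N]\to\mathbb Z_W$. Define pointers by $b_1=0$ and $b_{l+1}=\sum_ks(l,b_l,k)$.

The arm $(l,b,k)$ has level $l$, address $b$ and mean $0$, and it returns $s(l,b,k)$. At level $N+1$ there is one arm for each address $b$. It returns its own mean, which is $\sigma$ if $b=b_{N+1}$ and $0$ otherwise. This class is symmetric.

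With at least $N$ identical agents, a server finds one pointer per slot and then checks the sign. Each agent has regret at most $N+1$.

For the lower bound, take $\sigma=1$ and a uniformly random table. Consider the modified run in which all arms of level $N+1$ return $0$. It agrees with the real run up to the first pull of the optimal arm.

The *causal past* of a pull is the set of earlier pulls whose results could have reached the pulling agent. Call a pull *lucky* if, for some $l\ge1$, it has level $l+1$ and address $b_{l+1}$, while its causal past misses one of the arms $(l,b_l,k)$.

Condition on the agents' random seeds, on the table below level $l$, and on the entries read in the causal past. If one of the entries $(l,b_l,k)$ is unread, then $b_{l+1}$ is uniform. Summing over the level of the pull, each pull is lucky with probability at most $1/W$. There are $N^3$ pulls, so with probability at least $3/4$ none is lucky.

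On this event, let $t_l$ be the first slot with a pull of level $l$ and address $b_l$. If $t_{l+1}$ is finite, the causal past of that pull contains at least $N$ pulls made in slot $t_l$ or later. On a cycle, it contains at most $2d+1$ pulls made exactly $d$ slots earlier. Summing over $d$ gives $(t_{l+1}-t_l+1)^2\ge N$.

Hence no agent pulls the optimal arm in the first $N(\sqrt N-1)$ slots, and every other arm has gap $1$. ∎
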